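# What an Adaptive Pilot Model Learns from a Periodic Tracking Task, and How Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the adaptive pilot model of Tohidi and Yildiz learns its crossover reference model from a periodic task, and how fast its model-following error decays. The full nonlinear loop is treated under the matching conditions. The results hold on a class of bounded trajectories which contains, for every delay, those with small adaptation gain and small initial parameter error. If the delay is below the completeness length of the task frequencies, the loop with frozen parameters converges to the reference model in $H_\infty$ on all these trajectories. Above that length, it fails to do so on some.

The adaptive laws also have a conserved quantity. Suppose that it is nonzero, that the initial kernel is in $H^1$, and that the reference is smooth, with infinitely many harmonics that are not resonant with the delay. Then the root mean square error is $o(t^{-1/2})$ but is not $O(t^{-1/2-\epsilon})$ for any $\epsilon>0$. With finitely many harmonics and small initial errors the decay is exponential, but a nonzero conserved quantity then prevents learning.

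## I. INTRODUCTION

A pilot who practices a tracking task improves in two ways. The error on that task decreases, and the pilot acquires a control strategy that can be used on other tasks. An operator model intended for human-in-the-loop analysis should be understood in both respects, since it will be used with commands on which it was not trained.

The crossover model [2] describes the behavior of a trained pilot. In [3], adaptation toward this behavior is modeled by rules based on experience. In [1], it is modeled by a model reference adaptive controller that accounts for the reaction delay, and this construction is extended in [4] to a plant with its own adaptive controller. The underlying design was developed in [5]–[7]. Besides finitely many gains, it adapts a function, namely the kernel through which recent commands enter a prediction of the state. The analysis in [1] concerns boundedness and convergence of the error. It does not address the limit of the parameters or the rate of convergence.

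For finitely many parameters, both questions are well understood. In [8], it is shown that the parameters converge to their ideal values exactly when the reference has enough spectral lines. The convergence is then exponential, although not uniformly in the initial condition [9].

Results for infinite-dimensional systems mostly concern estimation. Excitation conditions are formulated in [10], and convergence on an excited subspace is studied in [11]. In [12], systems with lumped delays are identified using nonsmooth inputs. In [13], finitely many coefficients of an irrational transfer function are estimated. For linear gradient methods, it is known that small eigenvalues produce power-law learning curves [14] and that fast convergence forces regularity of the initial error [15]. These arguments do not apply directly to the pilot model, whose regressor depends on the parameters being adapted.

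In this paper, we answer both questions for the adaptive laws of [1], for periodic references and for the regular trajectories defined in Section II. Theorem 1 gives a necessary and sufficient condition for learning, in which the count of spectral lines in [8] is replaced by a density of frequencies. Theorem 2 shows that the decay exponent of the error is exactly $1/2$ for smooth references with infinitely many nonresonant harmonics. It requires an initial kernel in $H^1$ and excludes one hyperplane of initial parameters. Thus, the rate supplied by the Lyapunov argument cannot be improved by any power of time. Theorem 3 shows that, near the ideal parameters and off the same hyperplane, a finite sum of sinusoids gives exponential convergence to a wrong pilot.

To our knowledge, neither a learning criterion nor a sharp decay exponent was available for this class of controllers. We borrow the spectral viewpoint from [8] and the principle that fast convergence forces regularity from [15].

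Section II states the problem, and Section III derives the basic estimates. The learning criterion is proved in Section IV and the decay rates in Section V. Section VI summarizes the results.

## II. PROBLEM STATEMENT

The combined neuromuscular and plant dynamics and the reference model are

$$\dot x(t)=Ax(t)+Bu(t-\tau), \tag{1}$$

$$\dot x_m(t)=A_mx_m(t)+B_mr(t-\tau), \tag{2}$$

where $x,x_m\in\mathbb R^n$, the signals $u$ and $r$ are scalar, and $\tau>0$. In [1], (2) is a finite-order approximation of the closed crossover loop. Its transfer function is $W_m(s)=\mathrm e^{-s\tau}(sI-A_m)^{-1}B_m$.

*Assumption 1.* The pair $(A,B)$ is controllable and $A_m$ is Hurwitz. There are a row vector $K$ and a scalar $\kappa^*\ne0$ such that $B=\kappa^*B_m$ and $A+B_mK=A_m$.

*Assumption 2.* The reference $r$ is real, continuous and $T$-periodic. Its Fourier coefficients are $r_\omega$, $\omega\in(2\pi/T)\mathbb Z$, and its spectrum is $\Omega=\{\omega:r_\omega\neq0\}$.

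Assumption 1 restates the conditions of [1]. Let $P$ solve $A_m^TP+PA_m=-Q$ for a positive definite $Q$, whose scale is the adaptation gain. Define $e=x-x_m$ and $z=B_m^TPe$. The pilot command and the adaptive laws are

$$\kappa(t)u(t)=\theta(t)x(t)+\int_{-\tau}^0\lambda(t,\eta)u(t+\eta)\,d\eta+r(t), \tag{3}$$

$$\dot\theta=-z(t)x^T(t-\tau),\qquad \dot\kappa=z(t)u(t-\tau),\qquad \partial_t\lambda(t,\eta)=-z(t)u(t-\tau+\eta). \tag{4}$$

In the notation of [1], $x=x_{hp}$, $K=K_x^*$, $\kappa=K_r^{-1}$, $\theta=\theta_1$ and $\lambda=\lambda_1$. That model also contains a projection which bounds $K_r$. We consider trajectories on which the projection is inactive.

Equations (1) and (3) hold from $t=-\tau$, with a bounded input history on $[-2\tau,-\tau)$. The parameters are constant until $t=0$, when (2) and (4) start. The initial kernel $\lambda(0,\cdot)$ is continuous.

The ideal parameters are $\kappa^*$, $\theta^*=K\mathrm e^{A\tau}$ and $\lambda^*(\eta)=K\mathrm e^{-A\eta}B$. In the Hilbert space $\mathcal H=\mathbb R^{1\times n}\times\mathbb R\times L^2(-\tau,0)$, define the parameter error and the regressor as

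$$p=(p_1,p_2,p_3)=(\theta-\theta^*,\ \kappa^*-\kappa,\ \lambda-\lambda^*),\qquad \phi(t)=\big(x^T(t),\,u(t),\,u(t+\cdot)\big).$$

A trajectory on $[0,\infty)$ is called *regular* if $x$, $u$, $p$ and $1/\kappa$ are bounded, $e\in L^2$, and

$$c:=\sup_{t\ge0}\frac{\sqrt\tau\,\|p_3(t)\|_{L^2}}{|\kappa(t)|}<1. \tag{5}$$

Sufficient conditions on the initial data are given in Lemma 1.

Let $W_t(s)$ be the transfer function from $r$ to $x$ of the loop (1), (3), with the parameters frozen at time $t$. We say that the pilot *learns* if $\|W_t-W_m\|_{H_\infty}\to0$. The *learning curve* is

$$R(t)=\Big(\frac1t\int_t^{2t}|e(s)|^2ds\Big)^{1/2}.$$

We wish to know for which references the pilot learns, and how fast $R$ decays.

## III. ERROR DYNAMICS AND A CONSERVED QUANTITY

Solving (1) gives $Kx(t+\tau)=\theta^*x(t)+\int_{-\tau}^0\lambda^*(\eta)u(t+\eta)d\eta$. Hence (3) is equivalent to

$$\kappa^*u(t)=r(t)+Kx(t+\tau)+w(t),\qquad w(t)=\langle p(t),\phi(t)\rangle. \tag{6}$$

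Assumption 1 and (4) then give

$$\dot e(t)=A_me(t)+B_mw(t-\tau),\qquad \dot p(t)=-z(t)\phi(t-\tau). \tag{7}$$

Let $V=e^TPe+\|p\|^2$, and let $\sigma_{\min}$ denote the smallest eigenvalue. The following lemma is a version of the stability argument in [1] and [7].

**Lemma 1.** *Let $\rho=\sqrt{V(0)}$, and let the projection be inactive for $|\kappa-\kappa^*|\le\rho$. Suppose that $X>\sup_{[-\tau,0]}|x|$ and $U>\sup_{[-2\tau,0]}|u|$ satisfy*

$$X>\sup|x_m|+\frac{\rho}{\sqrt{\sigma_{\min}(P)}},\qquad \big(|\kappa^*|-\rho(1+\sqrt\tau)\big)U>\sup|r|+(|K|+\rho)X.$$

*Set $M^2=X^2+(1+\tau)U^2$, and suppose that $\beta:=\sigma_{\min}(Q)-2\tau M^2|PB_m|^2>0$. Then the trajectory is regular, $\|p\|\le\rho$ and $\|\phi\|\le M$. Moreover, for $0\le t\le t'$,*

$$V(t')+\beta\int_t^{t'}|e|^2\le V(t)+\tau M^2\int_{\max(t-\tau,0)}^tz^2. \tag{8}$$

*Proof.* By (7),

$$\dot V(t)=-e^TQe+2z(t)\int_{\max(t-\tau,0)}^tz(s)\langle\phi(s-\tau),\phi(t-\tau)\rangle\,ds.$$

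Using $2|z(t)z(s)|\le z(t)^2+z(s)^2$ and integrating proves (8), provided that $\|\phi\|\le M$ up to time $t'-\tau$.

Suppose that $|x|\le X$ and $|u|\le U$ up to a time $t_1\ge0$. These data determine $x$ and $p$ up to $t_1+\tau$, and (8) gives $V\le\rho^2$ there. Therefore, $|x|<X$ and $|\kappa|\ge|\kappa^*|-\rho>0$ on that interval, and the linear Volterra equation (3) can be solved on it. By (6),

$$|\kappa^*u(t_1)|\le\sup|r|+|K|X+\rho\,(X+U+\sqrt\tau U)<|\kappa^*|U.$$

Thus neither bound is ever reached, and the solution is global. Finally, (8) gives $e\in L^2$, and $c\le\sqrt\tau\rho/(|\kappa^*|-\rho)<1$. ∎

*Remark 1.* The lemma does not require a small delay. If $Q$ is replaced by $\gamma Q$, then $P$ is replaced by $\gamma P$, and for small $\rho$ we can take $M^2=O(1+\rho^2/\gamma)$. The condition $\beta>0$ holds when $\gamma M^2$ is small. Hence, for any $\tau$ and $r$, the inequalities are satisfied when $\gamma$ and $\|p(0)\|$ are small enough.

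For $q=(q_1,q_2,q_3)\in\mathcal H$ with continuous $q_3$, define $J(q)=q_2-q_3(0)$. In particular,

$$J_0:=J(p(0))=\kappa^*+KB-\kappa(0)-\lambda(0,0). \tag{9}$$

The equation $J_0=0$ defines a hyperplane of initial parameters.

**Lemma 2.** *For all $t\ge0$, $J(p(t))=J_0$. If the trajectory is regular and $e\in L^1$, then $p(t)$ converges in $\mathcal H$ to a limit $p_\infty$ with a continuous kernel and $J(p_\infty)=J_0$.*

*Proof.* The kernel $p_3(t,\eta)=p_3(0,\eta)-\int_0^tz(s)u(s-\tau+\eta)ds$ is continuous in $\eta$. Both $p_3(t,0)$ and $p_2(t)$ have derivative $-z(t)u(t-\tau)$. If $z\in L^1$, then all components of $p$ converge, and the kernel converges uniformly in $\eta$. ∎

We next compare the loop with its ideal periodic motion. Let $x^0$ be the $T$-periodic solution of (2), let $u^0(t)=(r(t)+Kx^0(t+\tau))/\kappa^*$, and let $\phi^0$ be their regressor. Define

$$\xi=x-x^0,\qquad v=u-u^0,\qquad \psi=\phi-\phi^0,\qquad f_q(t)=\langle q,\phi^0(t)\rangle.$$

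It follows from (6) that

$$\kappa^*v(t)=w(t)+K\xi(t+\tau). \tag{10}$$

Set $D(s)=\det(sI-A)/(\kappa^*\det(sI-A_m))$. Assumption 1 gives $\kappa^*D(s)=1+K(sI-A_m)^{-1}B_m$ and $W_m(s)=\mathrm e^{-s\tau}(sI-A)^{-1}BD(s)$. Thus $f_q$ has Fourier coefficients $r_\omega G_q(i\omega)$, where

$$G_q(s)=q_1W_m(s)+D(s)\Big(q_2+\int_{-\tau}^0q_3(\eta)\mathrm e^{s\eta}d\eta\Big), \tag{11}$$

or, equivalently,

$$G_q(s)=D(s)\Big[q_2+\int_{-\tau}^0q_3(\eta)\mathrm e^{s\eta}d\eta+\mathrm e^{-s\tau}q_1(sI-A)^{-1}B\Big]. \tag{12}$$

Below, $C$ denotes constants that do not depend on time. By (11), $|G_q(s)|\le C\|q\|$ for $\operatorname{Re}s\ge0$. For periodic functions we use the Sobolev norms $\|f\|_{H^k}^2=\sum_\omega(1+\omega^2)^k|f_\omega|^2$.

Choose $\alpha>0$ such that $|x_m-x^0|\le C\mathrm e^{-\alpha t}$, and let $L=T+\tau$. Define

$$\mu(t)^2=|e(t)|^2+\mathrm e^{-2\alpha t},\qquad E(t)=\int_t^\infty\mu^2,\qquad \varepsilon(t)^2=\int_{t-L}^{t+L}\mu^2,$$

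$$F(t)=\sup_s|f_{p(t)}(s)|,\qquad Y(t)=\int_t^\infty v^2.$$

Then $|\xi|\le C\mu$ for $t\ge0$.

**Lemma 3.** *On a regular trajectory, $\|f_{p(t)}\|_{H^{-1}}\le C\varepsilon(t)$ for $t\ge L$.*

*Proof.* Let $h\in H^1(\mathbb R)$ be supported in $[t-T-\tau,t+T]$. We have $B_mw(s)=\dot e(s+\tau)-A_me(s+\tau)$ and $B_m\ne0$. Integration by parts and (10) give

$$\Big|\int hw\Big|+\Big|\int hv\Big|\le C\|h\|_{H^1}\,\varepsilon(t). \tag{13}$$

Now let $h$ be supported in $[t-T,t+T]$, and integrate it against

$$f_{p(t)}(s)=w(s)-\langle p(s)-p(t),\phi(s)\rangle-\langle p(t),\psi(s)\rangle.$$

The first term is covered by (13). The second is bounded by $C\varepsilon(t)$, by (7). In the third, the component containing $\xi$ is bounded by $C\mu(s)$, and the component containing $v(s)$ is covered by (13). For the kernel component, apply (13) to $h(\cdot-\eta)$ and integrate against $p_3(t,\eta)$. Therefore, $|\int hf_{p(t)}|\le C\|h\|_{H^1}\varepsilon(t)$.

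Fix $\chi\in C_c^\infty(-T,T)$ with $\sum_j\chi(s+jT)=1$. For a $T$-periodic $g\in H^1$, take $h(s)=\chi(s-t)g(s)$. Then $\int hf_{p(t)}=\int_0^Tgf_{p(t)}$, and the claim follows by duality. ∎

**Lemma 4.** *On a regular trajectory with $F\in L^2$, the function $Y$ is finite and*

$$Y(t)\le c\,Y(t-\tau)+C\int_t^\infty F^2+CE(t),\qquad t\ge L. \tag{14}$$

*Proof.* Substitute $w(s)=f_{p(s)}(s)+\langle p(s),\psi(s)\rangle$ into (10). Since $\kappa^*-p_2=\kappa$,

$$\kappa(s)v(s)=f_{p(s)}(s)+p_1(s)\xi(s)+K\xi(s+\tau)+\int_{-\tau}^0p_3(s,\eta)v(s+\eta)d\eta.$$

By (5),

$$|v(s)|\le c\Big(\frac1\tau\int_{s-\tau}^sv^2\Big)^{1/2}+C\big(F(s)+\mu(s)+\mu(s+\tau)\big).$$

Taking norms in $L^2(t,t')$ gives

$$\|v\|_{L^2(t,t')}\le c\|v\|_{L^2(t-\tau,t')}+C\Big(\int_t^\infty F^2+E(t)\Big)^{1/2}.$$

Since $c<1$, the left side is bounded as $t'\to\infty$. Pass to the limit and use $(ca+b)^2\le ca^2+b^2/(1-c)$. ∎

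## IV. LEARNING OF THE REFERENCE MODEL

We first express learning in terms of the parameter error.

**Lemma 5.** *If $G_q\equiv0$, then $q=0$. On a regular trajectory, the pilot learns if and only if $p(t)\to0$ weakly in $\mathcal H$.*

*Proof.* The bracket in (12) is the Laplace transform of a point mass $q_2$ at zero plus a function. This function equals $q_3(-t)$ on $(0,\tau)$ and $q_1\mathrm e^{A(t-\tau)}B$ on $(\tau,\infty)$. If the transform vanishes, then $q_2=0$ and $q_3=0$, and controllability gives $q_1=0$.

By (6), the frozen loop is the ideal loop driven by $r+w$, with $w=G_{p(t)}(r+w)$. Hence

$$W_t=\frac{W_m}{1-G_{p(t)}}. \tag{15}$$

If the pilot learns, then $G_{p(t)}(s)\to0$ for $\operatorname{Re}s>0$. Every weak limit point of the bounded family $p(t)$ is therefore zero.

Conversely, let $p(t)\to0$ weakly. Then $p_1\to0$ and $\kappa\to\kappa^*$. By equicontinuity, $G_{p(t)}\to0$ uniformly on bounded subsets of the closed right half-plane. In that half-plane, the integral in (11) is at most $c|\kappa(t)|$ in modulus, and $D(s)\to1/\kappa^*$ as $|s|\to\infty$. It follows that $|G_{p(t)}|\le(1+c)/2$ on the whole half-plane for large $t$. Since $W_m(s)=O(1/|s|)$, (15) gives convergence in $H_\infty$. ∎

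The parameter errors that are invisible in the ideal periodic motion form the subspace

$$\mathcal N=\{q:f_q=0\}=\{q:G_q(i\omega)=0\text{ for all }\omega\in\Omega\}.$$

Let the *completeness length* $\ell(\Omega)$ be the supremum of the lengths $l$ for which $\{\mathrm e^{i\omega t}\}_{\omega\in\Omega}$ has dense span in $L^2(0,l)$. It is zero if there is no such length. By the Beurling–Malliavin theorem [16], $\ell(\Omega)$ is $2\pi$ times the exterior Beurling–Malliavin density of $\Omega$. For example, it is $0$ for a finite spectrum, $T$ when all harmonics are present, and $T/2$ when exactly the odd harmonics are present.

**Theorem 1.** *Under Assumptions 1 and 2, the pilot learns on every regular trajectory if and only if $\mathcal N=\{0\}$. This condition holds if $\tau<\ell(\Omega)$ and fails if $\tau>\ell(\Omega)$.*

*Proof.* On a regular trajectory, $\varepsilon(t)\to0$. Lemma 3 gives $G_{p(t)}(i\omega)\to0$ for every $\omega\in\Omega$, so all weak limit points of $p(t)$ lie in $\mathcal N$. If $\mathcal N=\{0\}$, the pilot learns by Lemma 5.

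If $0\ne q\in\mathcal N$, then $x=x_m=x^0$, $u=u^0$, $p\equiv q$ is a trajectory. It is regular when $q$ is small, and the pilot does not learn on it.

If $\tau>\ell(\Omega)$, some nonzero $g\in L^2(-\tau,0)$ is orthogonal to all $\mathrm e^{i\omega\eta}$, $\omega\in\Omega$. Since $\Omega=-\Omega$, we can take $g$ real. Then $(0,0,g)\in\mathcal N$.

Finally, let $0\ne q\in\mathcal N$. By (12) and Lemma 5, $\det(sI-A_m)G_q(s)$ is the Laplace transform of a nonzero distribution supported in $[0,\tau]$. Convolve this distribution with a nonzero smooth function supported in $[0,\delta]$. The result is a nonzero smooth function supported in $[0,\tau+\delta]$, whose transform vanishes on $i\Omega$. Hence $\ell(\Omega)\le\tau+\delta$ for every $\delta>0$. ∎

*Remark 2.* The threshold does not depend on the plant or its order. For instance, a triangular wave guarantees learning on regular trajectories when $T>2\tau$, and does not when $T<2\tau$. By Lemmas 2 and 5, whenever the pilot learns on a regular trajectory with $J_0\ne0$, we have $\int_0^\infty|e|\,dt=\infty$.

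## V. THE LEARNING CURVE

### A. Infinitely many harmonics

Call $\Omega$ *nonresonant* if it is infinite and $\mathrm e^{i\omega\tau}$ has at least two limit points as $|\omega|\to\infty$ in $\Omega$.

Every infinite spectrum is nonresonant for almost every $\tau$. Indeed, a unique limit point must be real because $\Omega=-\Omega$, and then $\sin\omega\tau\to0$ along $\Omega$. This cannot hold on a set of delays of finite positive measure, since the average of $\sin^2\omega\tau$ over such a set tends to $1/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\Omega$ is nonresonant or that $\mathcal N=\{0\}$. Consider a regular trajectory with $\lambda(0,\cdot)\in H^1(-\tau,0)$ and $J_0\neq0$. If $r\in H^m$ for an integer $m\ge2$, then*

$$-\frac12-\frac2{m-1}\ \le\ \limsup_{t\to\infty}\frac{\log R(t)}{\log t}\ \le\ -\frac12. \tag{16}$$

*If $r$ is infinitely differentiable, then $R(t)=o(t^{-1/2})$, and $R(t)$ is not $O(t^{-1/2-\epsilon})$ for any $\epsilon>0$.*

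*Proof.* Since $e\in L^2$, we have $R(t)=o(t^{-1/2})$. It remains to prove the lower bound in (16). If it fails, summation over dyadic intervals gives

$$E(t)=O(t^{-a})\quad\text{for some }a>\frac4{m-1}. \tag{17}$$

We derive a contradiction in four steps.

**Step 1.** We show that the regressor approaches $\phi^0$ at a polynomial rate in $L^2$. The norms $\|f_{p(t)}\|_{H^m}$ are bounded, because $p$ is bounded and $r\in H^m$. With $\delta=2/(m+1)$, interpolation and Lemma 3 give

$$F(t)\le C\|f_{p(t)}\|_{H^1}\le C\|f_{p(t)}\|_{H^{-1}}^{1-\delta}\|f_{p(t)}\|_{H^m}^{\delta}\le C\varepsilon(t)^{1-\delta}.$$

By Hölder's inequality and (17),

$$\int_t^{2t}F^2\le Ct^\delta\Big(\int_t^{2t}\varepsilon^2\Big)^{1-\delta}\le Ct^{-b},\qquad b=\frac{a(m-1)-2}{m+1}. \tag{18}$$

Here $a>b>2/(m+1)>1/m$. Summing (18) over dyadic intervals and using (14) gives $Y(t)\le cY(t-\tau)+Ct^{-b}$. Iterating this inequality back to time $t/2$ gives $Y(t)=O(t^{-b})$. Consequently,

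$$\int_t^\infty\big(z^2+\|\psi\|^2\big)=O(t^{-b}). \tag{19}$$

By (10) and (7), we also have $w\in L^2$ and $\dot z\in L^2$.

**Step 2.** Write $p(t)=p(0)-g(t)-h(t)$, where

$$g(t)=\int_0^tz(s)\phi^0(s-\tau)ds,\qquad h(t)=\int_0^tz(s)\psi(s-\tau)ds.$$

By the Cauchy–Schwarz inequality, $h(t)$ converges, and its kernel converges uniformly to

$$k(\eta)=\int_{\eta-\tau}^\infty z(s+\tau-\eta)v(s)\,ds.$$

The weak derivative of this function is

$$k'(\eta)=-z(0)v(\eta-\tau)-\int_{\eta-\tau}^\infty\dot z(s+\tau-\eta)v(s)\,ds.$$

It is bounded by Step 1, so $k\in H^1(-\tau,0)$.

**Step 3.** We show that $g$ converges along a sequence of times, with its kernel converging in $H^1$. By (18), for large $j$ there is $t_j\in[2^j,2^{j+1}]$ such that

$$F(t_j)\le C2^{-j(1+b)/2}. \tag{20}$$

Let $g_j=g(t_{j+1})-g(t_j)$, $h_j=h(t_{j+1})-h(t_j)$ and $d_j=p(t_j)-p(t_{j+1})=g_j+h_j$. From (19),

$$\|h_j\|\le C2^{-jb},\qquad \int_{t_j}^{t_{j+1}}|z|\le C2^{j(1-b)/2}. \tag{21}$$

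Since $f_{d_j}=f_{p(t_j)}-f_{p(t_{j+1})}$, (20) and (21) give

$$|\langle d_j,g_j\rangle|=\Big|\int_{t_j}^{t_{j+1}}z(s)f_{d_j}(s-\tau)\,ds\Big|\le C2^{-jb}.$$

Therefore, $\|d_j\|^2\le C2^{-jb}+\|d_j\|\|h_j\|$. Both $\|d_j\|$ and $\|g_j\|$ are thus $O(2^{-jb/2})$.

The kernel of $g_j$ is an integral of translates of the periodic function $u^0\in H^m$. By (21), its norm in $H^m(-\tau,0)$ is $O(2^{j(1-b)/2})$. The interpolation inequality $\|y\|_{H^1}\le C\|y\|_{L^2}^{1-1/m}\|y\|_{H^m}^{1/m}$ bounds its $H^1$ norm by $C2^{-j(b-1/m)/2}$, which is summable.

Together with Step 2 and $p_3(0)\in H^1$, this shows that $p(t_j)$ converges to some $q$ with $q_3\in H^1$, and that the kernels converge uniformly. By (20) and Lemma 2,

$$q\in\mathcal N,\qquad J(q)=J_0\ne0. \tag{22}$$

**Step 4.** If $\mathcal N=\{0\}$, (22) is already a contradiction. Otherwise, $\Omega$ is nonresonant. For large $|\omega|$ we have $D(i\omega)\ne0$. Integration by parts in (12) and the Riemann–Lebesgue lemma give

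$$0=q_2+\frac{q_3(0)+\mathrm e^{-i\omega\tau}\big(q_1B-q_3(-\tau)\big)}{i\omega}+o(1/|\omega|)$$

as $|\omega|\to\infty$ in $\Omega$. Hence $q_2=0$, and

$$q_3(0)+\zeta\big(q_1B-q_3(-\tau)\big)=0$$

for every limit point $\zeta$ of $\mathrm e^{-i\omega\tau}$. Two different limit points force $q_3(0)=0$. Thus $J(q)=0$, which contradicts (22). ∎

*Remark 3.* The hypothesis on $J_0$ cannot be dropped, because the ideal pilot can have $e\equiv0$. The hypothesis on the spectrum cannot be dropped either. Let $T=\tau$, and choose a small row vector $y$ with $yB\ne0$. For $q=(y(\mathrm e^{A\tau}-I),\,0,\,y\mathrm e^{-A\eta}B)$ we have $f_q(t)=y(x^0(t+\tau)-x^0(t))=0$. This gives a regular trajectory with $e\equiv0$ and $J_0=-yB\ne0$.

### B. Finitely many harmonics

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\Omega$ finite. Fix $Q$, $X$ and $U$ with $\beta>0$. There is $\rho_0>0$ such that $e(t)\to0$ exponentially on every trajectory satisfying the hypotheses of Lemma 1 with $\rho\le\rho_0$. If, in addition, $J_0\ne0$, then the pilot does not learn.*

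*Proof.* Take $\rho\le1$ small enough that $|\kappa|\ge|\kappa^*|/2$ and $c\le1/2$. The constants in Lemmas 3 and 4 can then be chosen independently of $\rho$ and of the trajectory.

Write $p=p_\parallel+p_\perp$, where $p_\perp\in\mathcal N$ and $p_\parallel\in\mathcal N^\perp$. The space $\mathcal N^\perp$ is finite-dimensional, and $q\mapsto f_q$ is injective on it. Lemma 3 therefore gives

$$\|p_\parallel(t)\|+F(t)\le C\varepsilon(t). \tag{23}$$

In particular, $F\in L^2$ and Lemma 4 applies. Since $p_\perp$ is orthogonal to $\phi^0$,

$$\Big|\frac d{dt}\|p_\perp\|^2\Big|=2\,|z(t)\langle p_\perp(t),\psi(t-\tau)\rangle|\le2\rho\,|z(t)|\,\|\psi(t-\tau)\|.$$

Use this estimate and (23) to bound $V(t)-V(t')$ in (8), and let $t'\to\infty$. Since $\int_t^\infty\mathrm e^{-2\alpha s}ds\le C\varepsilon(t)^2$, we obtain, for $t\ge2L$,

$$E(t)\le C\big(|e(t)|^2+\varepsilon(t)^2\big)+C\rho\big(E(t-\tau)+Y(t-2\tau)\big). \tag{24}$$

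Let $S=3L+1$, $E_j=E(jS)$ and $Y_j=Y(jS)$. Average (24) over $t\in[jS+2L,\,jS+2L+1]$, and apply (14) and (23) at $t=(j+1)S$. With a common constant $C$, this gives

$$E_{j+1}\le C(E_j-E_{j+1})+C\rho(E_j+Y_j),\qquad Y_{j+1}\le\tfrac12Y_j+CE_j.$$

Hence, componentwise,

$$\begin{bmatrix}E_{j+1}\\Y_{j+1}\end{bmatrix}\le\begin{bmatrix}\frac C{1+C}+\rho&\rho\\C&\frac12\end{bmatrix}\begin{bmatrix}E_j\\Y_j\end{bmatrix}.$$

The matrix is nonnegative. Its spectral radius is less than one at $\rho=0$, and therefore for small $\rho$. Thus $E$ decays exponentially. Since $\dot e$ is bounded, $|e(t)|^3\le CE(t)$, and $e$ decays exponentially as well.

By Lemma 2, $p(t)\to p_\infty$ with $J(p_\infty)=J_0$. If $J_0\ne0$, then $p_\infty\ne0$, and the pilot does not learn by Lemma 5. ∎

### C. Consequences for tracking tasks

Table I collects the results for smooth periodic references, on regular trajectories with an $H^1$ initial kernel and $J_0\ne0$.

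**TABLE I**

| Task | Does the pilot learn? | Decay of $R$ |
|---|---|---|
| Finite $\Omega$, small initial error as in Theorem 3 | No | Exponential |
| Nonresonant $\Omega$, $\tau>\ell(\Omega)$ | Not guaranteed by Theorem 1 | Exponent $1/2$ |
| $\tau<\ell(\Omega)$ | Yes | Exponent $1/2$ |

The reference used in [1] consists of seven sinusoids with common period $20\pi$ s, and the delay is $0.3$ s. For a task of this kind, a rapidly vanishing error does not show that the model has acquired the crossover behavior. Adding an arbitrarily small smooth signal that supplies all the missing harmonics moves the task from the first row of the table to the last.

The slow decay resembles the power law of practice [17], but we make no claim about human data. The theorems concern the integral law (3), and do not cover its approximation by finitely many delayed samples.

## VI. SUMMARY

In this paper, the long-time behavior of the adaptive pilot model of [1] is analyzed for periodic references and regular trajectories. Learning is characterized by a completeness condition on the task frequencies. A conserved quantity of the adaptive laws shows that, off one hyperplane of initial parameters, learning is incompatible with an integrable error. Off this hyperplane, and with an $H^1$ initial kernel, smooth nonresonant references give the decay exponent $1/2$ in the sense of (16). Finite sums of sinusoids give local exponential convergence without learning.

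Two questions are not settled here. One is the exact exponent for references of finite smoothness. The other is whether the kernel converges in the $L^2$ norm whenever the frozen loop converges in $H_\infty$.
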